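# Exponential and Doubly Exponential Savings in Misspecified Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pool-based active classification under Massart's noise when the Bayes rule is known to lie in one class and the learner must compete with another. We characterize the pairs of classes that allow exponential savings in label requests, and for each such pair we find the order of the minimax label complexity in the accuracy $\varepsilon$. It is bounded, $\Theta(\log\log(1/\varepsilon))$, or $\Theta(\log(1/\varepsilon))$. Every other pair requires $\Omega(1/\varepsilon)$ labels. The doubly logarithmic rate occurs neither in the well-specified model nor under arbitrary misspecification.

## 1. Introduction

In pool-based *active classification* the learner sees i.i.d. instances $X_1,X_2,\ldots$ and pays only for the labels it requests. Given a class $\mathcal F$, it looks for a classifier $\widehat c$ such that, with high probability,
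$$R(\widehat c)-\inf_{f\in\mathcal F}R(f)\le\varepsilon,\qquad\text{where } R(c)=\Pr(c(X)\ne Y). \tag{1}$$
One speaks of *exponential savings* when $\operatorname{polylog}(1/\varepsilon)$ requests suffice. Under Massart's noise and an arbitrary marginal distribution, two situations are understood.

1. (*Well-specified model*) If the Bayes rule belongs to $\mathcal F$, exponential savings are possible exactly when the star number of $\mathcal F$ is finite (Hanneke and Yang, 2015).
2. (*Arbitrary misspecification*) If nothing is known about the Bayes rule, they are possible exactly when the star number and the diameter of $\mathcal F$ are finite (Puchkin and Zhivotovskiy, 2021). The diameter is the largest number of points on which two members of $\mathcal F$ differ.

The second condition is severe: by Lemma E.1 below, it forces $\mathcal F$ to be finite. These results therefore leave a choice between trusting the model completely and giving up exponential savings for every infinite class. There is a natural intermediate assumption, namely that the Bayes rule lies in a second known class $\mathcal G$. The two situations above correspond to $\mathcal G=\mathcal F$ and to the class $\mathcal G$ of all classifiers.

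> For which pairs $(\mathcal F,\mathcal G)$ are exponential savings possible, and how large can the savings be?

The answer contains a rate that neither situation exhibits.

**Example 1.1.** On $\mathbb N$, let $\mathcal F$ consist of the singletons $\mathbf 1[x=a]$ and $\mathcal G$ of the thresholds $\mathbf 1[x\ge a]$, and let the labels be noise-free. In the worst case, learning $\mathcal F$ takes $\Omega(1/\varepsilon)$ labels and learning $\mathcal G$ takes $\Omega(\log(1/\varepsilon))$.

To achieve (1), for $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$ let $x_j$ be the rightmost point of mass at least $2^{-j}$, when there is one. Binary search finds the first $j$ for which $x_j$ has label $1$. If there is no such $j$, the zero classifier satisfies (1). Otherwise, all positive points have mass less than $2^{1-j}$. Request the label of the next point to the left of $x_j$ with mass at least $2^{-j}$. If that point is negative or does not exist, the singleton at $x_j$ is optimal. If it is positive, predicting $1$ on these two points beats every singleton. We have used $O(\log\log(1/\varepsilon))$ labels.

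**Theorem 1.2 (An informal statement).** *For every pair $(\mathcal F,\mathcal G)$, the minimax label complexity under Massart's noise is $O(1)$, $\Theta(\log\log\frac1\varepsilon)$, $\Theta(\log\frac1\varepsilon)$, or $\Omega(\frac1\varepsilon)$. The case is determined by which of four combinatorial parameters of the pair are finite.*

Theorem 3.1 gives the precise statement. Our subject is the dependence on $\varepsilon$. We do not optimize the constants, the running time, or the amount of unlabeled data.

### 1.1 Our contributions

- In Section 3, we state the classification and show that $O(\log(1/\varepsilon))$ labels suffice whenever $o(1/\varepsilon)$ labels do.
- In Section 4, we give an algorithm that attains the doubly logarithmic and the bounded rates whenever they are attainable.

### 1.2 Related work

Sampling from a shrinking disagreement region goes back to Cohn, Atlas and Ladner (1994) and is surveyed by Hanneke (2014). For $\mathcal G=\mathcal F$ and Massart's noise, the general upper bounds known to us (Hanneke, 2014; Hanneke and Yang, 2015) exceed $\log(1/\varepsilon)$ by at least a factor $\log\log(1/\varepsilon)$. Multiplicative weights avoid this factor for thresholds (Burnashev and Zigangirov, 1974) and under geometric conditions on the class (Nowak, 2011). We use the same potential argument as one step in removing it for all classes.

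**Relations to Puchkin and Zhivotovskiy (2021).** Their learner abstains where two nearly optimal classifiers disagree, and then fills in that region point by point. Following Audibert (2007) and Bousquet and Zhivotovskiy (2021), they exploit the fact that an improper classifier can have negative excess risk. We rely on this idea throughout, and Lemma E.3 is a direct adaptation of it. Their upper bound depends on the complexity of $\mathcal F$ alone, whereas for us both classes may have infinite star number. Our lower bound for infinite diameter follows Kääriäinen (2006) and Ben-David and Urner (2014).

**Relations to comparative learning.** Learning with a source class and a different benchmark class was introduced by Hu and Peale (2023) in the passive and online settings. They characterize learnability there by the mutual VC and Littlestone dimensions, and we use the latter in Section 4. These dimensions are symmetric in the two classes. The active rates are not: exchanging the classes in Example 1.1 changes the rate to $\Theta(\log(1/\varepsilon))$.

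**Relations to the eluder dimension.** Li, Kamath, Foster and Srebro (2022) use Ramsey's theorem to show that a class with large eluder dimension contains a large star or a long chain of thresholds; see also Hanneke (2024). With two classes, one may form a star on points where the other forms a chain. This mixed pattern is the source of the new rate.

## 2. Notation and Setup

The instance space $\mathcal X$ is countable. We use this only to avoid measurability questions and to recover the marginal distribution from the pool. A classifier is a map $\mathcal X\to\{0,1\}$, and $\mathcal F,\mathcal G$ are nonempty classes of classifiers, possibly of infinite VC dimension. The set of points on which some two members of $\mathcal F$ differ is $\operatorname{DIS}(\mathcal F)$.

Fix $h\in(0,1]$ and $\delta\in(0,1/2)$, both known to the learner. A distribution of $(X,Y)$ is *admissible* if for some $g\in\mathcal G$,
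$$\Pr(Y=g(X)\mid X)\ge(1+h)/2\quad\text{almost surely}.$$
We write $P$ for the marginal of $X$ and $P_Z=P(\cdot\mid Z)$.

An algorithm sees an infinite i.i.d. pool, requests labels one at a time, and outputs any classifier. It may be randomized. The pool determines $P$ almost surely, so we treat $P$ as known. One request yields a labeled example from $P_Z$ (take the next unused pool point in $Z$), or from a mixture of such distributions. The *label complexity* $\Lambda(\varepsilon)$ is the least $n$ such that some algorithm with at most $n$ requests achieves (1) with probability at least $1-\delta$ under every admissible distribution.

Unless stated otherwise, constants in $O,\Omega,\Theta$ may depend on $\mathcal F,\mathcal G,h,\delta$, but never on $\varepsilon$ or the distribution. We set $\log x=\max\{\ln x,1\}$.

Fix a reference classifier $c$ and points $x_1,\ldots,x_k$. The *deviation set* of a classifier $u$ is $\{i:u(x_i)\ne c(x_i)\}$. On these points, a class

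- *forms a star* if each $\{i\}$ is the deviation set of one of its members;
- *forms a chain* if each $\{i,\ldots,k\}$ is the deviation set of one of its members;
- *is triangular* if each $i$ is the least element of the deviation set of one of its members.

These properties force the points to be distinct and pass to subsequences. Stars and chains are triangular. Conversely, a class that is triangular on a long enough sequence forms a star or a chain on a subsequence of any prescribed length. To see this, fix a member $u_i$ with first deviation $i$, color each pair $i<j$ by whether $u_i$ deviates at $x_j$, and apply Ramsey's theorem.

Each of the following is a supremum of lengths $k$, with the same points and the same reference classifier for both classes:

- $\mathbf s$: both $\mathcal F$ and $\mathcal G$ form stars;
- $\mathbf t$: $\mathcal F$ forms a chain and $\mathcal G$ is triangular;
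- $\mathbf e$: both $\mathcal F$ and $\mathcal G$ are triangular.

Thus $\mathbf s,\mathbf t\le\mathbf e$. Finally, the *relative diameter* is
$$D=\sup_{f,f'\in\mathcal F}\operatorname{VCdim}\big(\mathcal G\text{ restricted to }\{f\ne f'\}\big).$$

## 3. Exponential savings for a pair of classes

**Theorem 3.1.** *If $\mathbf s=\infty$ or $D=\infty$, then $\Lambda(\varepsilon)=\Omega(1/\varepsilon)$. If $\mathbf s$ and $D$ are finite, then as $\varepsilon\to0$,*
$$\Lambda(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{if }\mathbf t=\infty,\\ \Theta(\log\log(1/\varepsilon))&\text{if }\mathbf t<\infty\text{ and }\mathbf e=\infty,\\ O(1)&\text{if }\mathbf e<\infty.\end{cases}$$

The upper bounds are Theorems 3.4 and 4.1. The lower bounds are proved in Appendix D.

All cases occur on $\mathbb N$. In the table below, $D\le1$ throughout, and $\mathbf s\le2$ whenever one of the classes consists of thresholds.

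| $\mathcal F$ | $\mathcal G$ | Deciding parameters | $\Lambda(\varepsilon)$ |
|---|---|---|---|
| $\mathbf 1[x=a]$ | $\mathbf 1[x=a]$ | $\mathbf s=\infty$ | $\Omega(1/\varepsilon)$ |
| $\mathbf 1[x\ge a]$ | $\mathbf 1[x=a]$ | $\mathbf t=\infty$ | $\Theta(\log(1/\varepsilon))$ |
| $\mathbf 1[x=a]$ | $\mathbf 1[x\ge a]$ | $\mathbf t\le3$, $\mathbf e=\infty$ | $\Theta(\log\log(1/\varepsilon))$ |
| $\mathbf 1[x\le a]$ | $\mathbf 1[x\ge a]$ | $\mathbf e\le2$ | $O(1)$ |

The theorem contains both characterizations from the introduction. In both situations $\mathbf s$ differs from the star number of $\mathcal F$ by at most one.

If $\mathcal G=\mathcal F$, then $D$ is the VC dimension, so $D\le\mathbf s$. An infinite class has $\mathbf e=\infty$: repeatedly split it at a point and keep an infinite part. By Ramsey's theorem, every infinite class with finite star number therefore has label complexity $\Theta(\log(1/\varepsilon))$.

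If $\mathcal G$ contains all classifiers, then $D$ is the diameter. When $\mathbf s$ and $D$ are finite, Lemma E.1 gives $\mathbf e\le|\operatorname{DIS}(\mathcal F)|\le\mathbf sD$, so the label complexity is bounded.

More generally, if one class contains the other, then stars and chains of the smaller class are shared by both. The doubly logarithmic rate is thus impossible for nested classes.

### 3.1 Strategy of the proof and the shrinking algorithm

For all upper bounds we assume $\mathbf s,D<\infty$ and $\varepsilon<1$, and replace $\mathbf s$ and $D$ by $1$ if they vanish. Outside $\operatorname{DIS}(\mathcal F)$ we predict the common value of $\mathcal F$, which contributes no excess risk. We may therefore assume $\mathcal X=\operatorname{DIS}(\mathcal F)$. By Lemma E.1, the VC dimension of $\mathcal G$ is then at most $V=\mathbf sD$.

In the analysis, $g\in\mathcal G$ is the Bayes rule and $f\in\mathcal F$ is a fixed classifier whose risk is within $\varepsilon$ of the infimum. Call $c$ *good* if $R(c)\le R(f)+\varepsilon$. After halving $\varepsilon$, it suffices to find a good classifier. Set
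$$w(A)=\mathbb E\big[(2\Pr(Y=g(X)\mid X)-1)\mathbf 1[X\in A]\big],\qquad M(c)=\{x:f(x)=g(x)\ne c(x)\}.$$
Then $hP\le w\le P$ and $R(c)-R(g)=w(c\ne g)$. Outside $M(c)$, the classifier $c$ differs from $g$ only where $f$ does. Hence, for every set $Z$,
$$R(c)-R(f)\le P(M(c)\setminus Z)+w(Z\cap\{c\ne g\})-w(Z\cap\{f\ne g\}). \tag{2}$$

We use four basic operations.

**Estimates.** With probability $1-\delta'$, empirical risk minimization over $\mathcal G$ on $n$ examples has excess risk at most $C(V\log n+\log(1/\delta'))/(nh)$, where $C$ is universal (Massart and Nédélec, 2006; Boucheron, Bousquet and Lugosi, 2005). Call an estimate $\widehat g$ *$\alpha$-accurate* for a marginal $Q$ if its excess risk over $g$ under $Q$ is at most $h\alpha$. This implies $Q(\widehat g\ne g)\le\alpha$. Obtaining such an estimate with probability $1-\delta'$ takes at most a universal constant times
$$\frac{V\log(V/(h\alpha))+\log(1/\delta')}{h^2\alpha}$$
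labels.

**Tests.** $\operatorname{Test}(Q,c,\alpha)$ computes an estimate that is $\alpha/4$-accurate for $Q$ with probability $0.99$, and answers "yes" if $Q(\widehat g\ne c)\ge3\alpha/4$. With probability at least $0.99$, the answer is "yes" when $Q(g\ne c)\ge\alpha$, and "no" when $Q(g\ne c)<\alpha/2$.

**Patches.** An *$\alpha$-patch of $c$ on $Z$* replaces $c$ on $Z$ by an estimate that is $\alpha$-accurate for $P_Z$ with probability at least $1/2$. When the estimate is accurate, (2) shows that the result $c'$ satisfies
$$R(c')-R(f)\le P(M(c)\setminus Z)+hP(Z)\big(\alpha-P_Z(f\ne g)\big). \tag{3}$$

**Merging.** By Lemma E.3, $O(m\log m)$ labels turn a list of $m$ classifiers into one that is at least as good as all of them, with any prescribed constant confidence. It therefore suffices to produce a list that contains a good classifier with some constant positive probability. We then repeat the procedure $O(1)$ times and merge the lists.

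Next we define the region where further labels are needed. For $\gamma\le1/(16\mathbf s)$ and $P(Z)>0$, let $\Gamma(Z,c)$ consist of those $x\in Z$ for which there are *witnesses* $f'\in\mathcal F$ and $g'\in\mathcal G$ with
$$f'(x)=g'(x)\ne c(x),\qquad P_Z(f'\ne c)\le\gamma,\qquad P_Z(g'\ne c)\le\gamma.$$
Lemma E.2 gives
$$P(\Gamma(Z,c))\le8\mathbf s\gamma P(Z)\le P(Z)/2. \tag{4}$$
In the rest of this section, $\gamma=1/(16\mathbf s)$.

> **Algorithm 3.2 (Shrinking algorithm).** The input is a classifier $c$, a set $Z_0$, an integer $N$, and $\delta'>0$. For $j=0,\ldots,N-1$, as long as $P(Z_j)>0$:
> 1. Compute an estimate $\widehat g_j$ that is $\gamma/3$-accurate for $P_{Z_j}$ with probability $1-\delta'/N$.
> 2. Overwrite the current classifier by $\widehat g_j$ on $Z_j$.
> 3. Set $Z_{j+1}=\Gamma(Z_j,\widehat g_j)$.
>
> Return the resulting classifier $\widetilde c$.

**Proposition 3.3.** *If $M(c)\subseteq Z_0$, then with probability at least $1-\delta'$,*
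$$R(\widetilde c)\le R(f)\qquad\text{or}\qquad P(M(\widetilde c))\le2^{-N}P(Z_0).$$

The algorithm never tries to identify $f$. While $f$ stays close to the estimates, the points where it can beat us remain in $Z_j$. Once it departs from them, it has lost more than we can lose afterwards. Taking $Z_0=\mathcal X$ gives, with a universal constant,
$$\Lambda(\varepsilon)=O\left(\frac{\mathbf s}{h^2}\Big(V\log\frac{\mathbf sV}{h}+\log\frac{\log(1/\varepsilon)}{\delta}\Big)\log\frac1\varepsilon\right).$$

### 3.2 The exact logarithmic rate

The last bound pays a factor $\log\log(1/\varepsilon)$ for the union bound over the rounds. This factor can be removed.

**Theorem 3.4.** *If $\mathbf s,D<\infty$, then $\Lambda(\varepsilon)=O(\log(1/\varepsilon))$.*

Set
$$\alpha=\frac{h\gamma}6,\qquad\tau=\frac{\alpha}{4(\mathbf s+1)^2},\qquad b=\Big\lceil\sqrt{\log_2(1/\varepsilon)}\Big\rceil.$$
The *block* of $(W,c)$ is obtained by iterating $Z\mapsto\Gamma(Z,c)$ from $Z=W$ until the mass is at most $2^{-b}P(W)$. The last set is its *remainder*. The preceding sets, of which there are at most $b$, are its *levels*.

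**Lemma 3.5.** *Given $W$ with $P(W)>0$, one can use $O(b)$ labels to find a classifier $c$ with the following property, with probability at least $1-1/(10b)$. If $P_Z(g\ne c)\ge\alpha/2$ for some level $Z$ of the block of $(W,c)$, then $P_{Z^*}(f\ne g)\ge\tau/2$ for some level $Z^*$ of the same block.*

Thus an error of ours is always accompanied by an error of $f$ at a nearby scale. For this reason only one block has to be repaired.

> **Algorithm 3.6.**
> 1. Start with $W=\mathcal X$. While $P(W)>\varepsilon$, obtain $c$ from Lemma 3.5, record the levels of its block together with $c$, and replace $W$ by the remainder. Denote all recorded levels by $Z_0\supseteq\cdots\supseteq Z_{J-1}$, their classifiers by $c_0,\ldots,c_{J-1}$, and the final remainder by $Z_J$. Let $\bar c=c_j$ on $Z_j\setminus Z_{j+1}$ and $\bar c=0$ on $Z_J$.
> 2. Starting from $j=0$, repeat $\operatorname{Test}(P_{Z_j},c_j,\alpha)$, moving to $j+1$ once the answers "no" at $j$ outnumber the answers "yes". Stop after $20J$ tests or when the levels run out. Let $\hat\jmath$ be the index used in a uniformly chosen test.
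> 3. Let $Z'$ be the largest level with $P(Z')\le P(Z_{\hat\jmath})/\alpha$. Run Algorithm 3.2 from $\bar c$ and $Z'$, with $N=b+\lceil\log_2(4/(h\tau\alpha))\rceil$ and $\delta'=1/2$, to obtain $\widetilde c$.
> 4. Return the list consisting of $\bar c$, $\widetilde c$, and one $\tau/4$-patch of $\widetilde c$ for each level of the block containing $Z_{\hat\jmath}$.

The analysis is given in Appendix B.

## 4. Doubly exponential savings

**Theorem 4.1.** *If $\mathbf s,D,\mathbf t<\infty$, then $\Lambda(\varepsilon)=O(\log\log(1/\varepsilon))$. If also $\mathbf e<\infty$, then $\Lambda(\varepsilon)=O(1)$.*

We can no longer afford to visit every scale. As in Example 1.1, we find the relevant one by binary search.

**Proposition 4.2.** *Assume $\mathbf s,D,\mathbf t<\infty$. There are a constant $\kappa>0$ and a procedure that, given a classifier $c$, returns a point $\widehat x$ and a classifier $\widehat c$. If $c$ is not good, then with probability at least $\kappa$,*
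$$\widehat x\in M(c)\qquad\text{or}\qquad R(\widehat c)\le R(f).$$
*The procedure uses $O(\log\log(1/\varepsilon))$ labels, and $O(1)$ labels if $\mathbf e<\infty$.*

A point of $M(c)$ reveals a value of $f$ and of $g$ at once. We cannot verify that $\widehat x\in M(c)$, so we proceed as if it did and leave the final choice to merging.

Consider a complete binary tree whose nodes are points, with two outgoing edges labeled $0$ and $1$ at every node. A class *shatters* the tree if the labels along each branch agree with one of its members. The mutual Littlestone dimension $L(\mathcal F,\mathcal G)$ is the largest number of levels of a tree shattered by both classes (Hu and Peale, 2023). It equals $-1$ if either class is empty. Lemma E.5 shows that it is finite when $\mathbf t$ is, so we can use the standard optimal algorithm of Littlestone (1988). Below, $\mathcal H_{x,y}=\{u\in\mathcal H:u(x)=y\}$.

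> **Algorithm 4.3.** Start with $(\mathcal F',\mathcal G')=(\mathcal F,\mathcal G)$ and an empty list. Repeat $L(\mathcal F,\mathcal G)+1$ times:
> 1. For each $x$, let $c(x)$ be a label $y$ maximizing $L(\mathcal F'_{x,y},\mathcal G'_{x,y})$.
> 2. Apply Proposition 4.2 to $c$, and add $c$ and $\widehat c$ to the list.
> 3. Keep in $\mathcal F'$ and $\mathcal G'$ only the members that differ from $c$ at $\widehat x$.
>
> Return the list.

The proofs are given in Appendix C.

## Appendix A. Proof of Proposition 3.3

With probability at least $1-\delta'$, all estimates are accurate. Let $j$ be the first index with $P_{Z_j}(f\ne\widehat g_j)>\gamma$. For $i<j$, the pair $(f,g)$ witnesses that $M(\widehat g_i)\cap Z_i\subseteq Z_{i+1}$. Since $\widetilde c=\widehat g_i$ on $Z_i\setminus Z_{i+1}$ and $\widetilde c=c$ outside $Z_0$, we get $M(\widetilde c)\subseteq Z_j$. If there is no such $j$, the same argument puts $M(\widetilde c)$ in the last set constructed, whose mass is at most $2^{-N}P(Z_0)$.

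If $j$ exists, then (4) gives
$$w(Z_j\cap\{\widetilde c\ne g\})\le\sum_{i\ge j}\frac{h\gamma}3P(Z_i)\le\frac{2h\gamma}3P(Z_j).$$
On the other hand, $P_{Z_j}(f\ne g)>2\gamma/3$, so $w(Z_j\cap\{f\ne g\})\ge\frac{2h\gamma}3P(Z_j)$. By (2), $R(\widetilde c)\le R(f)$. $\square$

## Appendix B. Proofs of Lemma 3.5 and Theorem 3.4

### Proof of Lemma 3.5

**Step 1.** We show that for every $c$ there is a mixture $Q_c$ of the distributions $P_Z$, over the levels $Z$ of the block of $(W,c)$, such that for all $f'\in\mathcal F$ and $g'\in\mathcal G$,
$$P_Z(f'=g'\ne c)\ge\alpha/4\text{ for some level }Z\quad\Longrightarrow\quad Q_c(f'\ne c\text{ or }g'\ne c)\ge\tau. \tag{5}$$
Apply Lemma E.4 with $\rho=\alpha/4$, taking $A=Z\cap\{f'=g'\ne c\}$ and $U=\{f'\ne c\}\cup\{g'\ne c\}$ for all $(Z,f',g')$ that satisfy the premise of (5). If its second alternative holds, draw $\mathbf s+1$ independent copies $(\theta_a,x_a)$. The probability that $x_a\in U_{\theta_{a'}}$ for some $a\ne a'$ is at most $\mathbf s(\mathbf s+1)\cdot4\tau/\alpha<1$. Outside this event, both classes form stars on these $\mathbf s+1$ points, which is impossible. This proves (5). Since every level has mass greater than $2^{-b}P(W)$, we also have $Q_c\le2^bP_W$.

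**Step 2.** We look for $c$ with $Q_c(c\ne g)\le\tau/2$. Let $\delta'=1/(50b)$ and $T=Cb$, where $C$ is a large integer constant. Let $\mathcal G_0$ be a $\zeta$-cover of $\mathcal G$ in $L_1(P_W)$ with $\zeta=2^{-b}\delta'/T$. By Haussler (1995), we can take $\ln|\mathcal G_0|=O(V\log(1/\zeta))=O(b+\log T)$.

At any time, the weight of a classifier is $(1+h)^{-m}$, where $m$ counts its disagreements with the labels requested so far in this step. In round $r=1,\ldots,T$, let $v_r$ be the weighted majority vote of $\mathcal G_0$, and request the label of a point $x_r\sim Q_{v_r}$. Let $N_r$ count the rounds $i\le r$ with $v_i(x_i)\ne g(x_i)$. Let $\Phi_r$ be the total weight of $\mathcal G_0$ after round $r$, divided by the weight of $g$.

If $u(x_r)=g(x_r)$, the ratio of the weights of $u$ and $g$ does not change. Otherwise, given the past and $x_r$, it is multiplied in expectation by at most
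$$\frac{1+h}2\cdot\frac1{1+h}+\frac{1-h}2(1+h)=1-\frac{h^2}2.$$
When $v_r(x_r)\ne g(x_r)$, this applies to at least half of the weight. Hence $\Phi_r\exp(h^2N_r/4)$ is a nonnegative supermartingale starting at $|\mathcal G_0|$.

With probability at least $1-T2^b\zeta=1-\delta'$, the member of $\mathcal G_0$ closest to $g$ agrees with $g$ on all $x_r$, and then $\Phi_T\ge1$. Put $q_r=Q_{v_r}(v_r\ne g)$. By the Markov and Azuma–Hoeffding inequalities, with probability at least $1-3\delta'$,
$$\sum_{r=1}^Tq_r\le N_T+\sqrt{2T\ln(1/\delta')}\le\frac4{h^2}\ln\frac{|\mathcal G_0|}{\delta'}+\sqrt{2T\ln(1/\delta')}.$$
For $C$ large enough, the right side is at most $\tau T/12$. At least half of the rounds then have $q_r\le\tau/6$.

Draw $\lceil\log_2(1/\delta')\rceil$ rounds uniformly and independently. For each, estimate $q_r$ by $Q_{v_r}(v_r\ne\widehat g)$, where $\widehat g$ is $\tau/6$-accurate for $Q_{v_r}$, with total failure probability $\delta'$. This takes $O(\log^2b)$ labels. Let $c$ be the vote with the smallest estimate. With probability at least $1-5\delta'=1-1/(10b)$, we have $Q_c(c\ne g)\le\tau/2$.

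**Step 3.** On this event, suppose $P_Z(g\ne c)\ge\alpha/2$ for a level $Z$. If $P_Z(f\ne g)\ge\alpha/4$, take $Z^*=Z$. Otherwise $P_Z(f=g\ne c)\ge\alpha/4$, and (5) gives
$$Q_c(f\ne g)\ge Q_c(f\ne c\text{ or }g\ne c)-Q_c(g\ne c)\ge\tau/2.$$
Some component of the mixture $Q_c$ then provides $Z^*$. $\square$

### Proof of Theorem 3.4

Algorithm 3.6 builds at most $b$ blocks, so $J\le b^2$. Its first two stages use $O(b^2)$ labels. The last two stages and the merging use $O(b\log b)$. The total is $O(\log(1/\varepsilon))$.

With probability at least $0.9$, the conclusion of Lemma 3.5 holds for all blocks. Fix such an outcome of the first stage, and assume that $\bar c$ is not good. We show that the list then contains a good classifier with probability at least $1/12$.

**Step 1.** Let $j_g$ be the first $j<J$ with $P_{Z_j}(g\ne c_j)>\alpha$, and let $j_f$ be the first with $P_{Z_j}(f\ne c_j)>\gamma$. Each is set to $J$ if there is no such index. Put $j_0=\min\{j_f,j_g\}$. As in Appendix A, $M(\bar c)\subseteq Z_{j_0}$. Since $\bar c$ is not good, $j_0<J$. We claim that
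$$j_g<J\qquad\text{and}\qquad P(Z_{j_0})\le P(Z_{j_g})/\alpha. \tag{6}$$
This is clear if $j_0=j_g$. Otherwise $j_0=j_f<j_g$, and
$$w(Z_{j_0}\cap\{f\ne g\})\ge h(\gamma-\alpha)P(Z_{j_0})\ge5\alpha P(Z_{j_0}),$$
$$w(Z_{j_0}\cap\{\bar c\ne g\})\le\sum_{j_0\le j<j_g}\alpha P(Z_j)+P(Z_{j_g})\le2\alpha P(Z_{j_0})+P(Z_{j_g}).$$
By (2), $\varepsilon<P(Z_{j_g})-3\alpha P(Z_{j_0})$, which implies (6).

**Step 2.** Call $j$ *useful* if $j\le j_g$ and $P_{Z_j}(g\ne c_j)\ge\alpha/2$. At a fixed index, the number of answers "yes" minus the number of answers "no" is a random walk. At $j_g$ it steps up with probability at least $0.99$, so the algorithm ever leaves $j_g$ with probability at most $1/99$.

At an index below $j_g$ that is not useful, the walk steps down with probability at least $0.99$, so the expected number of tests there is less than $2$. By Markov's inequality, these indices receive at most $10J$ tests in total with probability at least $0.8$. Therefore $\hat\jmath$ is useful with probability at least $(0.8-1/99)/2>1/3$.

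**Step 3.** Let $\hat\jmath$ be useful. By (6), $P(Z_{j_0})\le P(Z_{\hat\jmath})/\alpha$, so $M(\bar c)\subseteq Z_{j_0}\subseteq Z'$. By Lemma 3.5, the block containing $Z_{\hat\jmath}$ has a level $Z^*$ with
$$P_{Z^*}(f\ne g)\ge\tau/2,\qquad P(Z^*)\ge2^{-b}P(Z_{\hat\jmath})\ge\alpha2^{-b}P(Z').$$
By Proposition 3.3, with probability at least $1/2$, either $\widetilde c$ is good or
$$P(M(\widetilde c))\le2^{-N}P(Z')\le h\tau P(Z^*)/4.$$
In the second case, (3) shows that with probability at least $1/2$ the patch $c'$ on $Z^*$ satisfies
$$R(c')-R(f)\le hP(Z^*)(\tau/4+\tau/4-\tau/2)=0.\qquad\square$$

## Appendix C. Proofs of Proposition 4.2 and Theorem 4.1

### Proof of Proposition 4.2

Since $\mathbf s,\mathbf t<\infty$, Ramsey's theorem gives $k\ge2$ such that
$$\text{there are no }k\text{ points on which }\mathcal F\text{ is triangular and }\mathcal G\text{ forms a star}, \tag{7}$$
whatever the common reference classifier. If $\mathbf e<\infty$, we also take $k>\mathbf e$. In this proof,
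$$\gamma=\frac h{64\mathbf sk^2},\qquad\beta=\frac{h\gamma}2,\qquad\tau=\frac\beta{16k^2}.$$

**Step 1 (the scales).** Let $Z_0=\mathcal X$. Let $Z_{j+1}$ consist of those $x\in Z_j$ that have witnesses $f'\in\mathcal F$ and $g'\in\mathcal G$ with
$$f'(x)=g'(x)\ne c(x),\qquad P(f'\ne c)\le\gamma P(Z_j),\qquad P_{Z_i}(g'\ne c)\le\beta\ \text{ for all }i\le j.$$
Stop at the first $J$ with $P(Z_J)\le\varepsilon$. This construction uses no labels. Since $Z_{j+1}\subseteq\Gamma(Z_j,c)$, inequality (4) gives $P(Z_{j+1})\le8\mathbf s\gamma P(Z_j)$ and $J\le\lceil\log_2(1/\varepsilon)\rceil$.

If $\mathbf e<\infty$, then $J\le k$. Otherwise, draw $x_j\sim P_{Z_j}$ independently for $j=1,\ldots,k$, and fix witnesses for $x_j\in Z_j$. For $i<j$, each of these two witnesses differs from $c$ at $x_i$ with probability at most $\gamma$. As $k^2\gamma<1$, both classes are triangular on $x_1,\ldots,x_k$ with positive probability, contradicting $k>\mathbf e$.

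**Step 2 (the relevant scale).** For $g'\in\mathcal G$, let $\ell(g')$ be the first $j<J$ with $P_{Z_j}(g'\ne c)>\beta$, or $J$ if there is none. Write $\ell=\ell(g)$ and $M=M(c)$. Assume from now on that $c$ is not good. We claim that
$$\ell<J\qquad\text{and}\qquad M\subseteq Z_\ell. \tag{8}$$
We have $\varepsilon<R(c)-R(f)=w(M)-w(\{f\ne c\}\setminus M)$. Hence $P(M)>\varepsilon$ and
$$P(f\ne c)\le(1+1/h)P(M)\le2P(M)/h.$$
If $M\subseteq Z_j$ and $j<\ell$, then $P(M)\le\beta P(Z_j)$, and so $P(f\ne c)\le\gamma P(Z_j)$. The pair $(f,g)$ then witnesses $M\subseteq Z_{j+1}$. By induction $M\subseteq Z_\ell$, and $P(M)>\varepsilon$ gives $\ell<J$.

**Step 3 (one test for many scales).** We show that for every $j<J$ there is a mixture $Q_j$ of $P_{Z_0},\ldots,P_{Z_j}$ such that
$$Q_j(g'\ne c)\ge\tau\quad\text{for all }g'\in\mathcal G\text{ with }\ell(g')\le j. \tag{9}$$
Apply Lemma E.4 with $\rho=\beta$ to the triples $\big(\ell(g'),\,Z_{\ell(g')}\cap\{g'\ne c\},\,\{g'\ne c\}\big)$ with $\ell(g')\le j$. Suppose its second alternative holds. Draw $k$ independent copies $(g_a,x_a)$ and put $\ell_a=\ell(g_a)$.

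If $\ell_a\ge1$, let $f_a\in\mathcal F$ be a witness for $x_a\in Z_{\ell_a}$. If $\ell_a=0$, let $f_a$ be any member of $\mathcal F$ that differs from $c$ at $x_a$. One exists because $\mathcal X=\operatorname{DIS}(\mathcal F)$. For an ordered pair $a\ne a'$, consider three events.

- The event $|\ell_a-\ell_{a'}|\le1$ has probability at most $3\tau/\beta$.
- The event $g_{a'}(x_a)\ne c(x_a)$ has probability at most $\tau/\beta$.
- The event that $\ell_{a'}\ge\ell_a+2$ and $f_{a'}(x_a)\ne c(x_a)$ has probability at most $8\mathbf s\gamma^2/\beta=1/(4k^2)$. Indeed, $x_a$ is drawn from a set of mass at least $\beta P(Z_{\ell_a})$, whereas for such levels $P(f_{a'}\ne c)\le\gamma P(Z_{\ell_a+1})\le8\mathbf s\gamma^2P(Z_{\ell_a})$.

Summed over all pairs, these probabilities are at most $1/2$. If none of the events occurs, order the points by increasing $\ell_a$. Then $\mathcal F$ is triangular on them and $\mathcal G$ forms a star, contradicting (7). This proves (9).

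**Step 4 (binary search).** We answer the question "is $\ell\le j$?" by a fresh run of $\operatorname{Test}(Q_j,c,\tau)$. Call $j$ *useful* if $j\le\ell$ and $Q_j(g\ne c)\ge\tau/2$. By (9), $\ell$ is useful, and at every index that is not useful the answer is correct with probability at least $0.99$. We find a useful index with the backtracking search of Feige, Raghavan, Peleg and Upfal (1994). If $J=1$, we simply take $j=0$.

Otherwise, take a binary search tree of depth $m=\lceil\log_2J\rceil$ with leaves $0,\ldots,J-1$, and extend each leaf by an infinite path. Every node corresponds to an interval of indices. Start at the root and make $2m$ moves. In each move, ask at most two questions to check whether $\ell$ lies in the current interval, skipping the check at the root. If the check fails, go to the parent. If it passes, go to a child, chosen by one more question when there are two.

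A move with correct answers brings us one edge closer to a distant node on the path below $\ell$. Any other move takes us at most one edge away from it. So if at most $m/2$ answers are wrong, the distance drops by at least $m$, and the final interval is $\{\ell\}$.

There are at most $6m$ questions. By Markov's inequality, with probability at least $3/4$, at most $m/4$ wrong answers occur at indices that are not useful. In that case, either the final interval is $\{\ell\}$ or at least $m/4$ questions were asked at useful indices. Toss a fair coin, and let $j$ be either the left end of the final interval or the index of a uniformly chosen question. Then $j$ is useful with probability at least $\frac34\cdot\frac12\cdot\frac1{24}=\frac1{64}$.

**Step 5 (the output).** Draw $i\le j$ according to the mixing weights of $Q_j$. Return a point $\widehat x\sim P_{Z_i}$ and a $\tau/8$-patch $\widehat c$ of $c$ on $Z_i$.

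Let $j$ be useful. Then $M\subseteq Z_i$ by (8), and $P_{Z_i}(g\ne c)\ge\tau/4$ with probability at least $\tau/4$. Since $\{g\ne c\}\subseteq M\cup\{f\ne g\}$, on this event
$$P_{Z_i}(M)\ge\tau/8\qquad\text{or}\qquad P_{Z_i}(f\ne g)\ge\tau/8.$$
In the first case, $\widehat x\in M$ with probability at least $\tau/8$. In the second, (3) gives $R(\widehat c)\le R(f)$ with probability at least $1/2$. We may thus take $\kappa=\tau^2/2048$. The procedure uses $O(\log J)$ labels, and Step 1 bounds $J$. $\square$

### Proof of Theorem 4.1

Let $L=L(\mathcal F,\mathcal G)$, which is finite by Lemma E.5. With probability at least $\kappa^{L+1}$, in every round of Algorithm 4.3 either one of $c,\widehat c$ is good or $\widehat x\in M(c)$. Suppose that on this event the list contains no good classifier. Then $f$ and $g$ are never removed, so $L(\mathcal F',\mathcal G')\ge0$ throughout.

However, each round decreases this dimension. If it did not, then by the choice of $c(\widehat x)$ both restrictions at $\widehat x$ would retain it, and joining their trees under the root $\widehat x$ would give a deeper tree shattered by $\mathcal F'$ and $\mathcal G'$. After $L+1$ rounds the dimension is negative, a contradiction.

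The list has constant size and contains a good classifier with constant probability. Repetition and merging complete the proof. $\square$

## Appendix D. Proof of the lower bounds in Theorem 3.1

We use noise-free labels, which are admissible for every $h$. Suppose $P$ is fixed and $g_1,\ldots,g_k\in\mathcal G$ are such that no classifier satisfies (1) for two of these targets. For a fixed pool and fixed internal randomness, an algorithm with $n$ requests has at most $2^n$ possible outputs. Averaging over the targets gives
$$2^n\ge(1-\delta)k. \tag{10}$$
If the targets form a star on the support of $P$, all but at most $n$ of them produce the same answers as the reference classifier. In that case,
$$n+1\ge(1-\delta)k. \tag{11}$$

**Step 1 (equal patterns).** Suppose both classes form stars, or both form chains, on $k=\lceil1/\varepsilon\rceil-1$ points. Let $P$ be uniform on these points, and let $g_i$ realize the $i$-th deviation set. Some member of $\mathcal F$ has zero risk, so (1) forces the output to equal $g_i$ on the support. For stars, (11) gives $n=\Omega(1/\varepsilon)$, which settles the case $\mathbf s=\infty$. For chains, (10) gives $n=\Omega(\log(1/\varepsilon))$.

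**Step 2 (geometric masses).** Suppose both classes are triangular on $k=\lfloor\log_3(1/\varepsilon)\rfloor$ points, and let $f_i\in\mathcal F$ and $g_i\in\mathcal G$ have first deviation $i$. Give $x_j$ mass $p_j$ proportional to $3^{-j}$, so that $p_j>2\cdot3^{-j}\ge2\varepsilon$. Under the target $g_i$,
$$R(f_i)\le\sum_{j>i}p_j<p_i/2.$$
A classifier that errs on one of $x_1,\ldots,x_i$ has risk at least $p_i$ and violates (1). A successful output therefore has its first deviation at $i$.

By (10), $n=\Omega(\log\log(1/\varepsilon))$, which settles the case $\mathbf e=\infty$. If $\mathcal G$ forms a star on these points, (11) gives $n=\Omega(\log(1/\varepsilon))$.

**Step 3 (the case $\mathbf t=\infty$).** By Ramsey's theorem, there are arbitrarily long sequences on which $\mathcal F$ forms a chain and $\mathcal G$ forms a chain or a star. Step 1 or Step 2, respectively, gives $n=\Omega(\log(1/\varepsilon))$.

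**Step 4 (the case $D=\infty$).** Let $\varepsilon<1/16$. Take $f_0,f_1\in\mathcal F$ that differ on $N$ points shattered by $\mathcal G$, and let $P$ be uniform on these points. Draw a fair bit $\sigma$, and let each label independently agree with $f_\sigma$ with probability $1/2+4\varepsilon$. Choose $\widehat\sigma$ so that the output $\widehat c$ agrees with $f_{\widehat\sigma}$ on at least half of the points.

Keep $n$ fixed and let $N\to\infty$. Given $\sigma$ and the learner's observations, the unrequested labels remain independent. By the law of large numbers, $\widehat\sigma\ne\sigma$ implies $R(\widehat c)-R(f_\sigma)\ge4\varepsilon-o(1)$, outside an event of probability $o(1)$. Thus $\Pr(\widehat\sigma\ne\sigma)\le\delta+o(1)$.

The learner has seen at most $n$ independent tosses of a coin with bias $\pm4\varepsilon$. Since $\delta<1/2$, Pinsker's inequality gives $n=\Omega(1/\varepsilon^2)$. $\square$

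## Appendix E. Auxiliary results

**Lemma E.1.** *If $\mathbf s,D<\infty$, the VC dimension of $\mathcal G$ restricted to $\operatorname{DIS}(\mathcal F)$ is at most $\mathbf sD$.*

*Proof.* Let $\mathcal G$ shatter a finite set $S\subseteq\operatorname{DIS}(\mathcal F)$, and fix $f_0\in\mathcal F$. The sets $S\cap\{f'\ne f_0\}$, $f'\in\mathcal F$, cover $S$, and each has at most $D$ points. In a minimal subcover, every set has a point that belongs to no other. On these points both classes form stars relative to $f_0$, so the subcover has at most $\mathbf s$ members. $\square$

The next lemma is a two-class version of the bound of Hanneke and Yang (2015) on the disagreement coefficient.

**Lemma E.2.** $P_Z(\Gamma(Z,c))\le8\mathbf s\gamma$.

*Proof.* Let $q=P_Z(\Gamma(Z,c))>0$. Draw $m=\lceil q/(4\gamma)\rceil$ independent points from $P_{\Gamma(Z,c)}$, and fix witnesses for each. Keep $x_i$ if both its witnesses agree with $c$ at all $x_j$ with $j\ne i$. A point is discarded with probability at most $(m-1)2\gamma/q<1/2$. Both classes form stars on the points that are kept, so $\mathbf s\ge m/2\ge q/(8\gamma)$. $\square$

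**Lemma E.3.** *Under the conventions of Section 3.1, given $m$ classifiers, $O(m\log(m/\delta'))$ labels suffice to produce a classifier whose risk is at most the least of their risks, with probability at least $1-\delta'$.*

*Proof.* We merge the classifiers one at a time, each time with failure probability $\delta'/m$. To merge $c_0$ and $c_1$, let $Z=\{c_0\ne c_1\}$. We may assume $P(Z)>0$. Compute an $h/6$-accurate estimate $\widehat g$ for $P_Z$.

If $P_Z(c_i\ne\widehat g)\le h/3$ for some $i$, return $c_i$. Then $P_Z(c_i\ne g)\le h/2$ and $P_Z(c_{1-i}\ne g)\ge1/2$, so
$$w(Z\cap\{c_i\ne g\})\le hP(Z)/2\le w(Z\cap\{c_{1-i}\ne g\}).$$
Otherwise, return $\widehat g$ on $Z$ and the common value of $c_0,c_1$ elsewhere. In this case $P_Z(c_i\ne g)>h/6$ for both $i$, so
$$w(Z\cap\{\widehat g\ne g\})\le h^2P(Z)/6\le w(Z\cap\{c_i\ne g\}).\qquad\square$$

A minimax alternative of the following kind is used for code sparsification by Brakensiek and Guruswami (2025).

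**Lemma E.4.** *Let $Z_0,\ldots,Z_m$ have positive mass, and let $\rho,\tau>0$. Consider a family of triples $\theta=(i_\theta,A_\theta,U_\theta)$ with $A_\theta\subseteq U_\theta\cap Z_{i_\theta}$ and $P(A_\theta)\ge\rho P(Z_{i_\theta})$. At least one of the following holds.*

1. *Some mixture $Q$ of the $P_{Z_i}$ satisfies $Q(U_\theta)\ge\tau$ for all $\theta$.*
2. *There is a finitely supported distribution $\mu$ on the triples such that, for independent $\theta,\theta'\sim\mu$ and $x\sim P_{A_\theta}$,*
$$\Pr(x\in U_{\theta'})\le\tau/\rho\qquad\text{and}\qquad\Pr(i_\theta=i)\le\tau/\rho\ \text{ for all }i.$$

*Proof.* If the first alternative fails, every mixture $Q$ has $Q(U_\theta)<\tau$ for some $\theta$. By compactness of the simplex, finitely many triples suffice for this. The minimax theorem then gives $\mu$ with $\mathbb E_\mu P_{Z_i}(U_\theta)\le\tau$ for all $i$. The first inequality follows from $P_{A_\theta}\le P_{Z_{i_\theta}}/\rho$, and the second from $P_{Z_{i_\theta}}(U_\theta)\ge\rho$. $\square$

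The last lemma adapts the argument of Shelah and Hodges that extracts thresholds from a shattered tree, as presented by Alon, Livni, Malliaris and Moran (2019). A *subtree* with $m$ levels consists of a node and, below each of its two outgoing edges, a subtree with $m-1$ levels. We use their Ramsey lemma: every two-coloring of the nodes of a complete binary tree with $2m$ levels has a monochromatic subtree with $m$ levels.

**Lemma E.5.** *If $\mathbf t<\infty$, then $L(\mathcal F,\mathcal G)<\infty$.*

*Proof.* Suppose not. Start with a tree shattered by both classes and deep enough for $2\mathbf t+1$ steps of the following construction.

Before step $i$, we have a subtree lying below the edges $(x_1,y_1),\ldots,(x_{i-1},y_{i-1})$ of one branch. Choose $f_i\in\mathcal F$ with $f_i(x_j)=y_j$ for all $j<i$. Color the current subtree by $f_i$ and pass to a monochromatic subtree. Let $x_i$ be its root, set $y_i=1-f_i(x_i)$, and continue with its part below the edge $(x_i,y_i)$.

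By construction, $f_i(x_j)=y_j$ for $j<i$ and $f_i(x_j)=1-y_i$ for $j\ge i$. Since $\mathcal G$ shatters the original tree, some $g_i\in\mathcal G$ has $g_i(x_j)=y_j$ for $j<i$ and $g_i(x_i)\ne y_i$. At least $\mathbf t+1$ of the labels $y_i$ have the same value $y$. On the corresponding points, relative to the constant classifier $y$, the class $\mathcal F$ forms a chain and $\mathcal G$ is triangular. This contradicts the definition of $\mathbf t$. $\square$
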